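# The Modality Gap at the Optimum of Contrastive Learning: Transport Deficits, Rare Pairs, and the Price of Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric InfoNCE is known to permit a modality gap. We prove that, for broad classes of data, it forces one. The results concern jointly optimal encoders and hold for every batch size. When the pointwise mutual information (PMI) has a bounded factorization, the Wasserstein distance between the embedding marginals is at least an explicit transport constant times $\sqrt\tau$, where $\tau$ is the temperature. For smooth data whose PMI has finitely many maximizers, the marginals become mutually singular as the embedding dimension grows. When the PMI has finite rank and is unbounded with regular tails, the gap stays bounded away from zero as $\tau\to0$, even for exchangeable modalities. For latent Gaussian data with top canonical correlation $\rho$, we find the exact exponential cost of shrinking the gap. With $e^{\nu/\tau}$ negatives and $h$ in an explicit range, the least excess loss at squared gap $2h$ is $\exp\{-(h/\rho+(h-\nu)_++o(1))/\tau\}$.

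## 1 Introduction

Dual encoders trained with symmetric InfoNCE (Oord et al., 2018; Radford et al., 2021) retrieve well, although their two embedding distributions stay far apart (Liang et al., 2022). This modality gap could be left over from initialization and training, or it could be demanded by the objective. If both encoders are unrestricted and the loss is minimized globally, must the marginals separate? If so, what does it cost to bring them together?

Cai et al. (2026) supply a mechanism. They show that the large-batch, low-temperature energy contains a negative symmetric KL divergence between the marginals, so that each modality acts as a barrier for the other (their Prop. 4.1, Thm. 4.2 and Cor. E.2). They conclude that a gap *can* persist. Their argument freezes one modality and the alignment potentials, and it imposes a floor on the embedding densities. It gives no lower bound on the gap at a joint minimizer. Indeed, when pairs can be aligned perfectly, the unconstrained optimum has no gap (Yi et al., 2025).

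We start from a different observation. The optimal logit is the PMI plus a constant, and a cosine cannot exceed one. The constant must therefore leave room for the most informative pairs, which pushes all other pairs apart. Two obstacles separate this observation from a theorem. First, the loss controls the logits only on average over independent pairs, whereas distances between marginals depend on couplings that may be singular. Second, an unbounded PMI is never represented exactly, so we must determine which rare pairs are worth representing.

**Contributions.** We prove:

1. Separation of jointly optimal marginals at fixed temperature, with sharp constants and a sharp optimization tolerance (Thm. 3.1, Prop. 3.1).
2. A gap of order one and a diverging symmetric KL term for unbounded PMI (Thm. 4.1).
3. The exact trade-off between gap, excess loss and batch size for Gaussian data (Thm. 4.2).

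On the sphere, these results strengthen the multimodal conclusion of Cai et al. from "can persist" to "must occur". They need no density floor, frozen encoder or large-batch limit. We instead make assumptions on the data law.

## 2 Problem Setup

**Data, encoders, and induced laws.** Let $(X,Y)\sim P$ take values in standard Borel spaces $\mathcal X,\mathcal Y$, with marginals $p_x,p_y$. Put $Q=p_x\otimes p_y$. We assume $dP/dQ=r=e^{\iota}$ and call $\iota$ the PMI. Encoders are arbitrary measurable maps $f:\mathcal X\to\mathbb S^{n-1}$ and $g:\mathcal Y\to\mathbb S^{n-1}$. Their marginals are $q_f=f_\#p_x$ and $q_g=g_\#p_y$, and their logit is $s(x,y)=\langle f(x),g(y)\rangle/\tau$.

**InfoNCE objectives.** With independent negatives $Y_1,\dots,Y_N\sim p_y$, define
$$
\mathcal L_N^{x\to y}(s)=\mathbb E\log\Big(1+\sum_{j=1}^Ne^{s(X,Y_j)-s(X,Y)}\Big),\qquad
\mathcal L_\infty^{x\to y}(s)=\mathbb E\log\int e^{s(X,y')-s(X,Y)}p_y(dy').
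$$
For $N\in\{1,2,\dots,\infty\}$, let $\mathcal L_N$ be the average of the two directions. For finite $N$, this is also the expected CLIP loss with in-batch negatives on $N+1$ independent pairs. For $N=\infty$, it is the energy $\mathcal J^{\rm Sym}_\tau$ of Cai et al., up to a constant. The *excess loss* and its optimal value at given $(\tau,N,n)$ are
$$
\mathcal E=\mathcal L_N(s)-\mathcal L_N(\iota)\ge0,\qquad \mathcal E^*=\inf_{f,g}\mathcal E .
$$

**Measures of the gap.** Let $\Pi$ be the set of couplings of $p_x$ and $p_y$. By disintegration, every coupling of $q_f$ and $q_g$ lifts to $\Pi$. The Wasserstein gap and the overlap of the marginals are therefore
$$
W_2^2=\inf_{\pi\in\Pi}\mathbb E_\pi\|f-g\|^2,\qquad
\mathrm{Ov}=1-\mathrm{TV}(q_f,q_g)=\sup_{\pi\in\Pi}\pi(f=g).
$$
We write $D^{\rm Sym}_{\rm KL}$ for the average of the two KL divergences between $q_f$ and $q_g$. Limits are taken along sequences of $(\tau,N,n,f,g)$, with $P$ fixed.

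## 3 Bounded PMI: Separation at Fixed Temperature

This section identifies a property of the data that obstructs marginal matching. Proofs are in App. C.

**Assumption 3.1 (Bounded factorization).** We have $\iota(x,y)=\langle u(x),v(y)\rangle$ for measurable maps $u,v$ into a separable Hilbert space, with $\|u\|^2,\|v\|^2\le M$.

Every smooth positive density on a product of compact manifolds satisfies this assumption (App. A). We use the factorization to evaluate $\iota$ under singular couplings.

**Definition 3.1 (Transport deficit and peak mass).** With $\iota^*=\operatorname{ess\,sup}_Q\iota$, set
$$
\mathfrak d=\iota^*-\sup_{\pi\in\Pi}\mathbb E_\pi\iota,\qquad
\mathfrak m=\inf_{\eta>0}\,\sup_{\pi\in\Pi}\pi(\iota\ge\iota^*-\eta).
$$

**Theorem 3.1 (Forced separation).** Suppose Asm. 3.1 holds.

(i) Along any sequence with $n\mathcal E\to0$, whatever the temperatures and batch sizes,
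$$
\liminf\frac{W_2^2}{2\tau}\ge\mathfrak d,\qquad \limsup\mathrm{Ov}\le\mathfrak m .
$$

(ii) For $\tau\le1/M$, there are encoders with $\|f(x)-g(y)\|^2\le4M\tau$ everywhere and $n\mathcal E\to0$ as $n\to\infty$, uniformly in $\tau$ and $N$. If $u,v$ take values in $\mathbb R^k$ and $n\ge k+3$, these encoders have $\mathcal E=0$.

Thus, for $\tau\le1/M$ and $n\to\infty$, part (i) applies to all encoders whose loss is within $o(1/n)$ of the global infimum. If the rank is $k$ and $n\ge k+3$, every global minimizer satisfies $W_2^2\ge2\tau\mathfrak d$ and $\mathrm{Ov}\le\mathfrak m$ exactly.

**Proposition 3.1 (Sharpness).** There is an exchangeable law satisfying Asm. 3.1, with $\mathfrak d>0$, such that for all small $\tau$ and all $N$:

(i) some global minimizer has $W_2^2=2\tau\mathfrak d$ and $\mathrm{Ov}=\mathfrak m$;

(ii) some encoders with $f=g$ have $\mathcal E=O(1/n)$.

Part (ii) shows that convergence of the logits to the PMI does not by itself imply a gap. The rate matters, and the threshold is $1/n$.

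> **Takeaway 1 (Compatibility).** Optimal marginals can coincide only if the two data marginals can be coupled at the maximum of the PMI. For smooth data whose PMI has finitely many maximizers, $\mathfrak m=0$, and the optimal marginals become mutually singular.

## 4 Unbounded PMI: A Macroscopic Gap and Its Price

By Thm. 3.1(ii), a bounded factorization forces a gap of order at most $\sqrt\tau$. We now show that rare, highly informative pairs force a gap of order one. Proofs are in App. D.

### 4.1 A Gap That Survives the Low-Temperature Limit

**Assumption 4.1 (Finite rank and matching tails).** We have
$$
\iota(x,y)=\langle u(x),v(y)\rangle+a(x)+b(y),\qquad u(x),v(y)\in\mathbb R^k.
$$
Put $A=\|u\|^2+|a|$ and $B=\|v\|^2+|b|$. There are $\alpha\ge1$ and $c_1,c_2>0$ such that, for all large $t$,
$$
p_x(A>t)+p_y(B>t)\le e^{-c_1t^\alpha},\qquad Q(\iota>t)\ge e^{-c_2t^\alpha}.
$$

**Theorem 4.1 (Macroscopic modality gap).** Suppose Asm. 4.1 holds. Let $\tau\to0$, with $N$ arbitrary and $\log n=o(\tau^{-\alpha})$.

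(i) There is $\gamma_0>0$, depending only on $P$, such that eventually $\mathcal E^*\le e^{-\gamma_0\tau^{-\alpha}}$ whenever $n\ge k+4$.

(ii) For each $\gamma>0$ there is $\delta>0$, depending only on $\gamma$ and $P$, such that encoders with $\mathcal E\le e^{-\gamma\tau^{-\alpha}}$ eventually satisfy
$$
W_2\ge\delta,\qquad \mathrm{Ov}\le e^{-\delta\tau^{-\alpha}},\qquad D_{\rm KL}^{\rm Sym}\ge\delta\tau^{-\alpha}.
$$
Moreover, $\|f-g\|-W_2\to0$ in $\pi$-probability, uniformly over $\pi\in\Pi$.

Call a sequence of encoders *near-minimizing* if $\mathcal E\le e^{o(1/\tau)}\mathcal E^*$. This includes all global minimizers and all encoders within a constant factor of $\mathcal E^*$. By (i), every near-minimizing sequence with $n\ge k+4$ satisfies (ii).

**Remark 4.1 (The divergence term).** The low-temperature theorem of Cai et al. fixes encoders with continuous positive densities, so $D^{\rm Sym}_{\rm KL}$ stays bounded. Under Asm. 4.1, minimizers leave that regime. Their divergence grows at least like $1/\tau$, the scale of the alignment term.

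### 4.2 The Exact Trade-off for Gaussian Data

**Definition 4.1 (Latent Gaussian law).** Let $1>\rho=\rho_1\ge\dots\ge\rho_k>0$. Put $\kappa_j=\rho_j/(1-\rho_j^2)$ and $\kappa=\kappa_1$. We call $P$ *latent Gaussian* if there are maps $\xi,\zeta$ such that $\xi(X)$ and $\zeta(Y)$ are each standard Gaussian in $\mathbb R^k$, and
$$
\iota(x,y)=I+S(\xi(x),\zeta(y)),\qquad
S(\xi,\zeta)=\sum_j\kappa_j\Big(\xi_j\zeta_j-\frac{\rho_j}{2}(\xi_j^2+\zeta_j^2)\Big),
$$
where $I=-\frac12\sum_j\log(1-\rho_j^2)$.

Under $P$, the pairs $(\xi_j,\zeta_j)$ are then independent Gaussian pairs with correlations $\rho_j$. The definition covers every dependent, nondegenerate, jointly Gaussian pair. It is preserved by appending private noise and by invertible nonlinear mixing within each modality.

Define the rate function
$$
J_\nu(h)=\frac h\rho+(h-\nu)_+
$$
and the constants
$$
\sigma=\frac{2\rho}{1+\rho^2},\quad
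\theta=\min\Big\{1-\rho,\ \frac12\log\frac1\sigma\Big\},\quad
\mu=\min\Big\{\frac{\sigma^{-1/2}-1}{\rho},\ \frac{\theta}{6(1-\theta)}\Big\},\quad
h_0=\frac{(1-\rho)\mu}{2+\mu}. \tag{1}
$$
Then $h_0>0$ for every $\rho$, and $h_0=1-O(\rho)$ as $\rho\to0$.

**Theorem 4.2 (The price of shrinking the gap).** Let $P$ be latent Gaussian. Suppose $\tau\to0$, $\tau\log N\to\nu\in[0,\infty]$ and $\tau\log n\to0$.

(i) For any $h>0$, encoders with $\mathcal E\le e^{-(J_\nu(h)-o(1))/\tau}$ satisfy
$$
2h-o(1)\le W_2^2\le4-2h+o(1).
$$

(ii) If also $n\to\infty$, then for every $0<h\le h_0$,
$$
-\tau\log\,\inf\{\mathcal E:\ W_2^2\le2h\}\longrightarrow J_\nu(h).
$$

**Corollary 4.1 (The gap at the optimum).** Let $P$ be latent Gaussian, with $\tau\to0$, $\tau\log n\to0$, $n\ge k+4$ and $N$ arbitrary. Every near-minimizing sequence satisfies
$$
\liminf W_2^2\ge\frac{2(1-\rho)}{2+\rho}.
$$
If $n\to\infty$, then also $\limsup|W_2^2-2|\le2(1-h_0)=O(\rho)$.

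For weakly correlated data, even matched pairs are therefore nearly orthogonal at the optimum.

> **Takeaway 2 (Symmetry breaking).** The law of $(\xi,\zeta)$ is exchangeable, yet its optimal encoders separate the modalities by a constant distance. Heterogeneous modalities are not needed. On the exponential scale, the cost of enforcing $W_2^2\le2h$ grows linearly in $N$ up to $N=e^{h/\tau}$ and then saturates.

## 5 Related Work

**Population geometry and optimal critics.** Wang and Isola (2020) decompose the large-batch loss into alignment and uniformity. Cai et al. (2026), the closest work, derive the divergence-coupled multimodal energy. Optimality of the PMI is classical (Oord et al., 2018; Ma and Collins, 2018; Uesaka et al., 2025), and Oko et al. (2025) relate excess CLIP loss to conditional KL divergences. We use these facts as a starting point and derive their consequences for the marginals.

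**Explanations of the modality gap.** Liang et al. (2022) point to initialization and to mismatched pairs at low temperature. Chowers et al. (2026) derive a gap from clustered initialization and gradient dynamics. Mager et al. (2026) observe one between identically initialized encoders and attribute it to irreducible ranking errors. Yi et al. (2025) obtain a gap by confining the modalities to different hyperplanes. Our results involve no initialization or imposed subspace.

**Gaps at global optima.** Schrodi et al. (2025) link the gap to information imbalance and exhibit a two-dimensional toy problem whose global optimum has a gap. Bangachev et al. (2025) prove linear separation for certain zero-loss configurations of the sigmoid loss on finite data. Jiang et al. (2023) show that exact pairwise alignment can hurt downstream prediction. We know of no earlier theorem that forces a gap at unconstrained InfoNCE optima over general classes of laws, or that determines the cost of shrinking it.

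**Tools.** Lem. B.3 adapts the trace–rank argument for perturbed identity matrices (see Alon, 2009). Completing vectors to unit norm with private coordinates is a standard device (see Neyshabur and Srebro, 2015).

## 6 Conclusion

For the laws studied here, the modality gap belongs to the optimum of symmetric InfoNCE. A bounded PMI forces separation at scale $\sqrt\tau$ unless its transport deficit vanishes. An unbounded finite-rank PMI with matching tails forces separation at scale one. For Gaussian data, a single rate function relates the gap to the loss and the batch size. App. E discusses the limits of these results.

## A Interpretation of Assumptions

**Smooth laws.** Let $P$ have a smooth positive density on a product of compact manifolds of positive dimension. Take the Sobolev space $H^m(\mathcal Y)$ with $m>\dim\mathcal Y/2$. Let $u(x)=\iota(x,\cdot)$, and let $v(y)$ represent evaluation at $y$. Both maps are bounded, so Asm. 3.1 holds. For every coupling,
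$$
\pi(\iota\ge\iota^*-\eta)\le p_x\big(\max_y\iota(x,y)\ge\iota^*-\eta\big).
$$
Hence $\mathfrak m=0$ whenever the maximizers of $\iota$ project to a $p_x$-null set.

**Positivity of the deficit.** By continuity, the inner product is at most $\iota^*$ on the product of the supports of $u(X)$ and $v(Y)$. Thus $\iota\le\iota^*$ almost surely under every coupling. It follows that $\mathfrak d\ge0$, and that $\mathfrak m<1$ implies $\mathfrak d>0$.

**Matching tails.** Latent Gaussian laws satisfy Asm. 4.1 with $\alpha=1$. Take $u_j=\sqrt{\kappa_j}\,\xi_j$ and $a=\frac12(I-\sum_j\rho_j\kappa_j\xi_j^2)$, and define $v,b$ likewise. The lower tail bound follows by placing $\xi$ and $\zeta$ in a unit ball around $C\sqrt t\,e_1$, with $C$ large. A non-Gaussian example is the density proportional to $e^{xy-x^4-y^4}$ on $\mathbb R^2$. There $a(x)=b(x)=O(1+|x|^{4/3})$, and the same argument gives $\alpha=2$.

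## B Lemmas

Throughout the appendices, $D=s-\iota$, $\varphi(t)=e^t-1-t$ and $\psi(t)=\min\{1,t^2\}$. We use the elementary inequalities
$$
\varphi\ge\psi/3,\qquad \psi(t+t')\le2\psi(t)+2\psi(t').
$$
If $F$ and $G$ map into the unit ball of $\mathbb R^d$, their *completions* are
$$
f=\big(F,\sqrt{1-\|F\|^2},\,0\big),\qquad g=\big(G,\,0,\sqrt{1-\|G\|^2}\big).
$$
These are unit vectors in $\mathbb R^{d+2}$ with $\langle f,g\rangle=\langle F,G\rangle$. Padding with zeros gives encoders in every larger dimension.

### B.1 Excess Loss and Logit Error

**Lemma B.1 (Two-sided comparison).** Let $N\in\{1,\dots,\infty\}$ and $\Phi_N(t,t')=tt'/(1+(t+t')/N)$.

(i) For every constant $C$, we have $\mathcal E\le\int r\,\varphi(D-C)\,dQ$. The integrand vanishes where $s-C=\iota$, and it is always at most $e^{s-C}+r|s-C-\iota|$.

(ii) The following bound holds, as does its version with the modalities exchanged:
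$$
\int\Phi_N\big(r(x,y),r(x,y')\big)\,\psi\big(D(x,y)-D(x,y')\big)\,p_x(dx)\,p_y(dy)\,p_y(dy')\le24\,\mathcal E .
$$

*Proof.* **Step 1: An identity.** Let $N$ be finite. Draw $x\sim p_x$ and $y_0,\dots,y_N\sim p_y$ independently. Write $r_j=r(x,y_j)$, $D_j=D(x,y_j)$ and $\omega_j=r_j/\sum_lr_l$. Changing measure by $r_0$ and using exchangeability, the excess in the direction $x\to y$ is
$$
\mathcal E^{x\to y}=\mathbb E\Big[\frac{\sum_jr_j}{N+1}\,K\Big],\qquad
K=\log\sum_j\omega_je^{D_j}-\sum_j\omega_jD_j=\min_{C}\sum_j\omega_j\varphi(D_j-C).
$$
Using a fixed $C$ in both directions gives (i). Both directional excesses are nonnegative, so each is at most $2\mathcal E$.

**Step 2: The lower bound.** The elementary inequalities give $12K\ge\sum_{j,l}\omega_j\omega_l\psi(D_j-D_l)$. Since $\mathbb E[r_j\mid x]=1$, Jensen's inequality in $y_2,\dots,y_N$ yields
$$
12\,\mathcal E^{x\to y}\ge N\,\mathbb E\frac{r_0r_1\psi(D_0-D_1)}{\sum_jr_j}
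\ge N\,\mathbb E\frac{r_0r_1\psi(D_0-D_1)}{r_0+r_1+N-1}.
$$
This implies (ii). For $N=\infty$, the directional excess is $\mathbb E_xK$, with $\omega$ replaced by the probability measure $r(x,y)p_y(dy)$. The same two bounds on $K$ give (i) and (ii). ∎

**Lemma B.2 (A common offset).** Suppose $|\iota|\le L$ on $\mathcal X'\times\mathcal Y'$, where both factors have probability at least $1/2$. Then there is a constant $C$ with
$$
\int\psi(D-C)\,dQ\le1152\,e^{2L}\mathcal E+p_x(\mathcal X\setminus\mathcal X')+p_y(\mathcal Y\setminus\mathcal Y').
$$

*Proof.* The function $\Phi_N$ is increasing in $N$ and in both arguments, so it is at least $e^{-2L}/3$ on this rectangle. Integrate
$$
\psi\big(D(x,y)-D(x',y')\big)\le2\psi\big(D(x,y)-D(x,y')\big)+2\psi\big(D(x,y')-D(x',y')\big)
$$
over $(\mathcal X'\times\mathcal Y')^2$ against $Q\otimes Q$. By Lem. B.1(ii), the result is at most $288e^{2L}\mathcal E$. The rectangle has mass at least $1/4$, so some $(x',y')$ makes the inner integral at most $1152e^{2L}\mathcal E$. Take $C=D(x',y')$, and use $\psi\le1$ off the rectangle. ∎

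### B.2 From Independent Pairs to All Couplings

**Lemma B.3 (Rank transfer).** Let $K(x,y)=\langle F(x),G(y)\rangle$, with $F,G$ measurable and $\mathbb R^d$-valued. For every $\pi\in\Pi$ and $0<\eta\le1$,
$$
\pi(|K|>\eta)\le\frac3\eta\Big(d\int\psi(K)\,dQ\Big)^{1/2}.
$$

> **Proof intuition.** If $K$ were large along a coupling and small on independent pairs, sampling from the coupling would give a nearly diagonal matrix of low rank.

*Proof.* Put $\beta=\pi(|K|>\eta)$ and $\varepsilon=\int\psi(K/\eta)\,dQ\le\eta^{-2}\int\psi(K)\,dQ$. Suppose that $\beta^2>9d\varepsilon$.

Draw $3d$ independent pairs $(x_j,y_j)$ from $\pi$ conditioned on $|K|>\eta$. For $j\ne l$, the law of $(x_j,y_l)$ is at most $Q/\beta^2$. Hence
$$
\mathbb E\sum_{j\ne l}\psi\big(K(x_j,y_l)/\eta\big)\le9d^2\varepsilon/\beta^2<d .
$$
Fix a realization for which this sum is less than $d$. Fewer than $d$ off-diagonal entries then have $|K|\ge\eta$. Delete one index for each such entry, and keep exactly $2d$ of the remaining indices.

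The resulting matrix $H_{jl}=K(x_j,y_l)/K(x_j,y_j)$ has rank at most $d$, trace $2d$ and squared Frobenius norm less than $3d$. This contradicts $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$. ∎

### B.3 Clipped Encoders

**Lemma B.4 (Clipping).** Suppose Asm. 4.1 holds. Fix $x_0,y_0$ with $\int r(x_0,\cdot)\,dp_y=\int r(\cdot,y_0)\,dp_x=1$, and let $w,\lambda>0$ satisfy $w+2\lambda\le1$. Suppose that on sets $\mathcal X'\ni x_0$ and $\mathcal Y'\ni y_0$,
$$
\tau\|u\|^2,\ \tau\|v\|^2\le w,\qquad |\tau a-a_0|,\ |\tau b-b_0|\le\lambda
$$
for some constants $a_0,b_0$. Put $\beta=p_x(\mathcal X\setminus\mathcal X')+p_y(\mathcal Y\setminus\mathcal Y')$. Then $\mathcal E^*\le C_\epsilon\beta^{1-\epsilon}$ for all $\epsilon\in(0,1)$, all $n\ge k+4$ and all $N$. The constant $C_\epsilon$ depends only on $\epsilon,P,x_0,y_0$.

*Proof.* Let $\hat x=x$ on $\mathcal X'$ and $\hat x=x_0$ elsewhere. Define $\hat y$ likewise. Take the completions of
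$$
F=\Big(\sqrt\tau\,u(\hat x),\ \frac{\tau a(\hat x)-a_0}{\sqrt\lambda},\ \sqrt\lambda\Big),\qquad
G=\Big(\sqrt\tau\,v(\hat y),\ \sqrt\lambda,\ \frac{\tau b(\hat y)-b_0}{\sqrt\lambda}\Big).
$$
Both have squared norm at most $w+2\lambda$. Up to a constant, the logit is $\hat\iota(x,y)=\iota(\hat x,\hat y)$. Let $Z$ be the complement of $\mathcal X'\times\mathcal Y'$. Lem. B.1(i) gives
$$
\mathcal E\le\int_Ze^{\hat\iota}\,dQ+\mathbb E_P\big[|\hat\iota-\iota|;Z\big].
$$
The first term is at most $(1+r(x_0,y_0))\beta$. For the second, $P(Z)\le\beta$ and $|\hat\iota-\iota|\le2(A+B)+A(x_0)+B(y_0)$. The last expression has all moments, so Hölder's inequality finishes the proof. ∎

## C Proofs for Bounded PMI

### C.1 Proof of Thm. 3.1

> **Proof intuition.** A bounded factorization has rank-$m$ approximations with squared error $o(1/m)$. This is exactly the accuracy that Lem. B.3 needs.

**Step 1: Spectral truncation.** The operator $\mathbb E[u\otimes u]+\mathbb E[v\otimes v]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with sum at most $2M$. Let $u_m,v_m$ be the projections of $u,v$ onto its first $m$ eigenvectors. Put $\iota_m=\langle u_m,v_m\rangle$ and $t_m=\sum_{l>m}\lambda_l$, so that $t_m\to0$. Since $\iota-\iota_m=\langle u-u_m,v-v_m\rangle$,
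$$
|\iota-\iota_m|\le M,\qquad
\int(\iota-\iota_m)^2dQ\le\lambda_{m+1}t_m\le\frac{2Mt_m}{m},\qquad
\sup_{\pi\in\Pi}\mathbb E_\pi|\iota-\iota_m|\le\frac{t_m}2 . \tag{2}
$$

**Step 2: Proof of (ii).** Take $m=n-3$, and complete $F=(\sqrt\tau\,u_m,\sqrt{1-\tau M})$ and $G=(\sqrt\tau\,v_m,\sqrt{1-\tau M})$. Then
$$
\langle f,g\rangle=1-\tau M+\tau\iota_m\ge1-2\tau M,
$$
which gives the distance bound. We have $r\le e^M$, and $\varphi(t)\le e^Mt^2/2$ for $|t|\le M$. Lem. B.1(i) and (2) give $\mathcal E\le Me^{2M}t_m/m=o(1/n)$. In rank $k$, we have $t_m=0$ for $m\ge k$.

**Step 3: Control under every coupling.** Suppose $n\mathcal E\to0$. Choose integers $m\ge n$ with $m\to\infty$ and $m\mathcal E\to0$. Lem. B.2, applied on the whole space, and (2) give constants $C$ with
$$
\int\psi(s-C-\iota_m)\,dQ=o(1/m).
$$
The kernel $s-C-\iota_m$ has rank at most $2m+1$. Lem. B.3 and the last bound in (2) therefore imply
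$$
\sup_{\pi\in\Pi}\pi(|s-C-\iota|>\eta)\to0\qquad\text{for every }\eta>0. \tag{3}
$$

**Step 4: Proof of (i).** Fix $\eta>0$. The set $\{\iota>\iota^*-\eta\}$ has fixed positive $Q$-measure. By (3), it eventually contains a pair with $s\ge C+\iota^*-2\eta$. Since $s\le1/\tau$, we obtain $1/\tau-C\ge\iota^*-2\eta$. Using (3) again, outside an event whose $\pi$-probability vanishes uniformly in $\pi$,
$$
\frac{\|f-g\|^2}{2\tau}=\frac1\tau-s\ge\iota^*-\iota-3\eta .
$$
As $\iota$ is bounded, taking expectations gives $\liminf W_2^2/(2\tau)\ge\mathfrak d-3\eta$. Outside the same event, $f=g$ implies $\iota\ge\iota^*-3\eta$. Letting $\eta\to0$ proves both claims. ∎

### C.2 Proof of Prop. 3.1

Let both marginals be uniform on $[0,1]$, divided into two classes of masses $1/3$ and $2/3$. Set $r=2$ within the first class, $r=5/4$ within the second, and $r=1/2$ across classes. This density has the stated marginals. It has $\iota^*=\log2$, $\mathfrak d=\frac23\log\frac85$ and $\mathfrak m=\frac13$.

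Let $U=(\sqrt{\log4},0)$ on the first class and $U=(0,\sqrt{\log(5/2)})$ on the second. Then $\iota+\log2=\langle U(x),U(y)\rangle$, so Asm. 3.1 holds. Put $V=(\log4-\|U\|^2)^{1/2}$, and let $\tau\le1/\log4$.

(i) Take
$$
f=\big(\sqrt\tau U,\sqrt\tau V,0,\sqrt{1-\tau\log4}\big),\qquad g=\big(\sqrt\tau U,0,\sqrt\tau V,\sqrt{1-\tau\log4}\big).
$$
Then $\|f-g\|^2=2\tau(\iota^*-\iota)$. Hence $\mathcal E=0$, and both equalities hold.

(ii) Divide $[0,1]$ into $n-3$ equal intervals, and let $j(x)$ index the interval containing $x$. With $e_j$ the standard basis of $\mathbb R^{n-3}$, take
$$
f(x)=g(x)=\big(\sqrt\tau U(x),\ \sqrt\tau V(x)e_{j(x)},\ \sqrt{1-\tau\log4}\big).
$$
The error $D$ is constant off a set of $Q$-measure $1/(n-3)$. On that set it differs from this constant by at most $\log4$. Lem. B.1(i) gives $\mathcal E=O(1/n)$. ∎

## D Proofs for Unbounded PMI

### D.1 Proof of Thm. 4.1

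> **Proof intuition.** Exponentially small excess is attainable. To attain it, the encoders must represent some pairs whose PMI is of order $1/\tau$. Typical cosines must then lie a constant amount below one.

**Step 1: Proof of (i).** Apply Lem. B.4 to the sets $\{A\le1/(3\tau)\}$ and $\{B\le1/(3\tau)\}$, with $w=\lambda=1/3$ and $a_0=b_0=0$. For small $\tau$, these sets contain $x_0,y_0$, and $\beta\le e^{-c_1(3\tau)^{-\alpha}}$.

**Step 2: The cosine concentrates under every coupling.** Suppose $\mathcal E\le e^{-\gamma\tau^{-\alpha}}$. Since $|\iota|\le A+B$, Lem. B.2 applies to $\{A\le\gamma/(8\tau)\}\times\{B\le\gamma/(8\tau)\}$ with $L=\gamma/(4\tau)$. As $\alpha\ge1$, there are constants $C$ and a number $\gamma_1=\gamma_1(\gamma,P)>0$ such that eventually
$$
Q(|D-C|>1)\le\int\psi(D-C)\,dQ\le e^{-\gamma_1\tau^{-\alpha}}. \tag{4}
$$
Put $\bar c=\tau C$, so that $\langle f,g\rangle=\bar c+\tau\iota+\tau(D-C)$. The kernel $D-C$ has rank at most $n+k+2$. For each fixed $\eta>0$, Lem. B.3 and the tails of $A$ and $B$ eventually give
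$$
\sup_{\pi\in\Pi}\pi\big(|\langle f,g\rangle-\bar c|>\eta+\tau\big)\le e^{-\gamma_1\tau^{-\alpha}/3}+e^{-c_1(\eta/(2\tau))^\alpha}. \tag{5}
$$
Because $\|f-g\|^2=2-2\langle f,g\rangle$ is bounded, it follows that
$$
W_2^2=2-2\bar c+o(1). \tag{6}
$$
Together, (5) and (6) prove the last assertion of the theorem.

**Step 3: Rare pairs bound the offset.** Choose $h>0$ with $c_2h^\alpha<\gamma_1$. Eventually $Q(\iota>h/\tau)$ exceeds the right side of (4). Some pair therefore has both $\iota>h/\tau$ and $|D-C|\le1$. For this pair,
$$
1\ge\langle f,g\rangle\ge\bar c+h-\tau.
$$
By (6), $W_2^2\ge2h-o(1)$.

**Step 4: Overlap and divergence.** If $f(x)=g(y)$, then $\langle f,g\rangle-\bar c\ge h-\tau$. So (5) with $\eta=h/2$ bounds $\mathrm{Ov}$. The inequality of Bretagnolle and Huber (1979) states that $1-\mathrm{TV}(q,q')\ge\frac12e^{-D_{\rm KL}(q\|q')}$ for any two probability measures. Applying it in both directions gives the bound on $D^{\rm Sym}_{\rm KL}$. Finally, choose $\delta$ small enough for all three bounds. ∎

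### D.2 Proof of Thm. 4.2(i)

> **Proof intuition.** The loss only compares logits that share an anchor. We connect an extreme pair to typical pairs by repeatedly replacing one member with its conditional mean given the other. Every link in this chain is too probable to carry an error.

Estimates (4) and (6) apply with $\alpha=1$. It suffices to prove $|\bar c|\le1-h'+o(1)$ for each $0<h'<h$.

**Step 1: The weight of a link.** For $t\in\mathbb R$, let $\mathcal X_t=\{x:\|\xi(x)-te_1/\sqrt\tau\|\le1\}$, and define $\mathcal Y_t$ likewise. Each has probability $e^{-(t^2/2+o(1))/\tau}$. Uniformly on $\mathcal X_t\times\mathcal Y_{t'}$,
$$
\tau\iota=S_1(t,t')+o(1),\qquad S_1(t,t')=\kappa\big(tt'-\rho(t^2+t'^2)/2\big).
$$
Draw $x,y',y''$ independently from the marginals conditioned on $\mathcal X_t,\mathcal Y_{t'},\mathcal Y_{t''}$. Lem. B.1(ii) gives
$$
\mathbb E\,\psi\big(D(x,y')-D(x,y'')\big)\le24\,\mathcal E\,e^{(\Lambda(t;t',t'')+o(1))/\tau}, \tag{7}
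$$
where
$$
\Lambda(t;t',t'')=\frac{t^2+t'^2+t''^2}2-S_1(t,t')-S_1(t,t'')+\big(\max\{S_1(t,t'),S_1(t,t'')\}-\nu\big)_+ .
$$
The same holds with the modalities exchanged. Call the link *good* if $\Lambda\le J_\nu(h')$. For a good link, (7) tends to zero.

Since $S_1(t,\rho t)=\rho^2t^2/2$, the link $(t;t',\rho t)$ is good whenever
$$
\frac{t^2+t'^2}2-S_1(t,t')\le\frac{h'}\rho,\qquad \max\Big\{S_1(t,t'),\frac{\rho^2t^2}2\Big\}\le h'. \tag{8}
$$

**Step 2: A chain of good links.** Fix a sign, and put $R^2=h'(1\pm\rho)/\rho$. Define
$$
t_0=\pm R,\qquad t_j=\rho^{j-1}R\quad(1\le j\le m),\qquad t_{m+1}=t_{m+2}=0.
$$
Note that $R^2/2\le h'/\rho$ and $\rho^2R^2/2\le h'$. We check the links $(t_j;t_{j-1},t_{j+1})$.

- For $j=1$, we have $S_1(t_1,t_0)=\pm h'$ and $R^2\mp h'=h'/\rho$. So (8) holds.
- For $2\le j<m$, the two left sides in (8) equal $t_{j-1}^2/2$ and $\rho^2t_{j-1}^2/2$. So (8) holds again.
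- For $j\in\{m,m+1\}$, we have $\Lambda=O(\rho^{2m})$. These links are good once the fixed integer $m$ is large.

**Step 3: Propagating the offset.** Draw $z_0,\dots,z_{m+2}$ independently, with $z_j$ conditioned on $\mathcal Y_{t_j}$ for even $j$ and on $\mathcal X_{t_j}$ for odd $j$. With probability tending to one, the values of $D$ on successive pairs $\{z_{j-1},z_j\}$ and $\{z_j,z_{j+1}\}$ all differ by at most one.

The last pair lies in $\mathcal X_0\times\mathcal Y_0$, which has fixed positive $Q$-measure. By (4), it satisfies $|D-C|\le1$ with probability tending to one. Hence some realization has $|D(z_1,z_0)-C|\le m+2$, and then
$$
\langle f(z_1),g(z_0)\rangle=\bar c\pm h'+o(1).
$$
The left side lies in $[-1,1]$. The two signs give $|\bar c|\le1-h'+o(1)$. ∎

### D.3 Explicit Construction and Proof of Thm. 4.2(ii)

The matching upper bound needs encoders that reproduce the PMI all the way up to cosine one. We first construct them in a Hilbert space.

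**Lemma D.1 (Exact representation on a ball).** Let $0<h\le h_0$ and $R^2=h(1+\rho)/\rho$. Put $\mathbb B=\{\xi\in\mathbb R^k:\|\xi\|^2\le2R^2\}$. There are maps $F,G$ from $\mathbb B$ into the unit ball of a Hilbert space such that, with
$$
T=1-h+S(\xi,\zeta)-\langle F(\xi),G(\zeta)\rangle,\qquad \chi=\frac{\|\xi\|^2+\|\zeta\|^2}2-R^2,
$$
we have $T=0$ when $\chi\le0$, and $T\le\chi$ when $\chi>0$.

*Proof.* **Step 1: Coordinates.** Put $w=\kappa R^2=h/(1-\rho)$ and $\lambda=(1-w)/2$. By (1), $\lambda>0$ and $w/\lambda\le\mu$. For $\xi\in\mathbb B$, define
$$
z=1-\frac{\|\xi\|^2}{R^2},\quad u=(\sqrt{\kappa_j}\,\xi_j)_j,\quad
d=\sum_j(\kappa-\kappa_j)\xi_j^2,\quad
\delta=\frac12\sum_j(\rho\kappa-\rho_j\kappa_j)\xi_j^2 .
$$
Then
$$
|z|\le1,\qquad \|u\|^2=w(1-z)-d,\qquad 0\le\delta\le\rho w,\qquad 2\delta\le\sigma d .
$$
The last inequality holds because the derivatives of $t^2/(1-t^2)$ and $t/(1-t^2)$ have ratio $2t/(1+t^2)\le\sigma$ on $[0,\rho]$.

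Use primes for the corresponding functions of $\zeta$, and put $\ell=z+z'=-2\chi/R^2$. Since $1-h-\rho w=2\lambda$,
$$
1-h+S=\langle u,u'\rangle+\Big(\lambda+\frac{\rho w}2\ell\Big)+(\lambda+\delta+\delta'). \tag{9}
$$

**Step 2: The maps.** Let $\beta_1=\rho w/(2\lambda)$ and $\beta_2=(1-\theta)w/(2\lambda)$, so $\beta_1\le\beta_2$. For $\beta>0$, the functions $e^{-\beta|t|}$ and $(1+\beta|t|)e^{-\beta|t|}$ have the positive Fourier transforms $2\beta/(\beta^2+\omega^2)$ and $4\beta^3/(\beta^2+\omega^2)^2$. They and their convex combinations are therefore positive definite. So there are unit vectors $\phi_1(t),\phi_2(t)$ with
$$
\langle\phi_1(t),\phi_1(t')\rangle=e^{-\theta|t-t'|/2},\qquad
\langle\phi_2(t),\phi_2(t')\rangle=(1+\beta_1|t-t'|)e^{-\beta_2|t-t'|}.
$$
Set
$$
\begin{aligned}
F&=\Big(e^{\theta z/2}\,u\otimes\phi_1(z),\ \ \sqrt\lambda\,e^{\beta_2z}\phi_2(z),\ \ \frac{\lambda+\delta}{\sqrt\lambda},\ \ \frac{\delta}{\sqrt\lambda}\Big),\\
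G&=\Big(e^{\theta z'/2}\,u'\otimes\phi_1(-z'),\ \ \sqrt\lambda\,e^{\beta_2z'}\phi_2(-z'),\ \ \frac{\lambda+\delta'}{\sqrt\lambda},\ \ -\frac{\delta'}{\sqrt\lambda}\Big).
\end{aligned}
$$
Then
$$
\langle F,G\rangle=\langle u,u'\rangle e^{\theta(\ell-|\ell|)/2}+\lambda(1+\beta_1|\ell|)e^{\beta_2(\ell-|\ell|)}+(\lambda+\delta+\delta').
$$
For $\ell\ge0$, this equals (9), so $T=0$.

**Step 3: The error for $\ell<0$.** We have $|\langle u,u'\rangle|\le2w$. Also $1-t\le(1+t)e^{-2t}\le1$ for $t\ge0$, which we use at $t=\beta_1|\ell|$. These give
$$
T\le2w\theta|\ell|+2\lambda(\beta_2-\beta_1)|\ell|=w(1-\rho+\theta)|\ell|=2\kappa(1-\rho+\theta)\chi .
$$
By (1), $\theta\le1/\sigma-1=(1-\rho)^2/(2\rho)$. This is equivalent to $2\kappa(1-\rho+\theta)\le1$, so $T\le\chi$.

**Step 4: The norms.** We have
$$
\|F\|^2=w(1-z)e^{\theta z}+\lambda e^{2\beta_2z}+\lambda+\big[2\delta(1+\delta/\lambda)-de^{\theta z}\big].
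$$
The bracket is nonpositive, because
$$
2\delta(1+\delta/\lambda)\le\sigma(1+\rho\mu)d\le\sigma^{1/2}d\le e^{-\theta}d.
$$
Next, $e^{\theta z}\le1-\theta+\theta e^z$, and $1-(1-z)e^z=\int_0^zte^t\,dt\ge z^2/6$ for $|z|\le1$. Hence
$$
w(1-z)e^{\theta z}\le w-(1-\theta)wz-\theta wz^2/6 .
$$
Finally, $2\beta_2\le(1-\theta)\mu\le\theta/6$, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence
$$
\lambda e^{2\beta_2z}\le\lambda+(1-\theta)wz+\theta wz^2/6 .
$$
Adding these bounds gives $\|F\|^2\le w+2\lambda=1$. The same computation applies to $G$. ∎

*Proof of Thm. 4.2(ii).* For any $h''>h$, part (i) rules out every subsequence with $W_2^2\le2h$ and $\mathcal E\le e^{-J_\nu(h'')/\tau}$. The upper limit in (ii) is therefore at most $J_\nu(h)$.

For the lower limit, we construct encoders. We use the standard fact that a centered Gaussian vector $Z$ with top covariance eigenvalue $\lambda_{\max}$ satisfies $\Pr(\|Z\|^2>t)=e^{-t/(2\lambda_{\max})+o(t)}$.

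**Step 1: Reduction to finite dimension.** Fix $0<h'<h$ and $0<\eta<h-h'$. Take $F,G,T,R,\mathbb B$ from Lem. D.1 at $h'$. Let $\bar\xi$ be $\xi$ with each coordinate rounded toward zero on a fine grid. On $\mathbb B$ it takes finitely many values, and $\|\bar\xi\|\le\|\xi\|$.

Write $S=\langle U(\xi),V(\zeta)\rangle$, with $U,V$ continuous and $\mathbb R^{k+2}$-valued. Let $\epsilon>0$ bound their rounding errors on $\mathbb B$. Put
$$
F'=\big(\epsilon^{-1/2}(U(\xi)-U(\bar\xi)),\ \epsilon^{1/2}U(\bar\xi)\big),\qquad
G'=\big(\epsilon^{1/2}V(\zeta),\ \epsilon^{-1/2}(V(\zeta)-V(\bar\zeta))\big).
$$
Then $\langle F',G'\rangle=S(\xi,\zeta)-S(\bar\xi,\bar\zeta)$. For a fine enough grid, $\|F'\|^2,\|G'\|^2\le\eta$. The maps
$$
\tilde F=\frac{(F(\bar\xi),F')}{\sqrt{1+\eta}},\qquad \tilde G=\frac{(G(\bar\zeta),G')}{\sqrt{1+\eta}}
$$
take values in the unit ball of a finite-dimensional space that does not depend on $\tau$. They satisfy
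$$
(1+\eta)\langle\tilde F,\tilde G\rangle=1-h'+S(\xi,\zeta)-T(\bar\xi,\bar\zeta).
$$
Extend them by zero outside $\mathbb B$.

**Step 2: The encoders.** Put $\tau'=(1+\eta)\tau$. Let $f,g$ be the completions of $\tilde F(\sqrt{\tau'}\xi(x))$ and $\tilde G(\sqrt{\tau'}\zeta(y))$. Since $n\to\infty$, they eventually fit in dimension $n$. Define
$$
\tilde s=s-\frac{1-h'}{\tau'}+I,\qquad \chi_\tau=\frac{\|\xi(x)\|^2+\|\zeta(y)\|^2}2-\frac{R^2}{\tau'},
$$
$$
\Omega=\{\chi_\tau\le0\}\ \subset\ \Omega'=\{\|\xi(x)\|^2,\|\zeta(y)\|^2\le2R^2/\tau'\}.
$$
Since $S$ is homogeneous of degree two and $s\le1/\tau$,
$$
\tilde s=\iota\ \text{ on }\Omega,\qquad
\tilde s\ge\iota-\chi_\tau\ \text{ on }\Omega'\setminus\Omega,\qquad
\tilde s\le\frac{h'+\eta}{\tau'}+I\ \text{ everywhere}. \tag{10}
$$
The top covariance eigenvalue of $(\xi,\zeta)$ is $1$ under $Q$ and $1+\rho$ under $P$. As $R^2=h'/\rho+h'$,
$$
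Q(\Omega^c)=e^{-(R^2+o(1))/\tau'},\qquad P(\Omega^c)=e^{-(h'/\rho+o(1))/\tau'}.
$$
Under $Q$, $\langle f,g\rangle\to(1-h')/(1+\eta)$ in probability. Thus $\limsup W_2^2\le2(h'+\eta)<2h$, and the encoders are eventually feasible.

**Step 3: A bound for every batch size.** By Lem. B.1(i) and (10),
$$
\mathcal E\le e^{(h'+\eta)/\tau'+I}Q(\Omega^c)+\mathbb E_P\big[|\tilde s-\iota|;\Omega^c\big]\le e^{-(h'/\rho-\eta-o(1))/\tau'}. \tag{11}
$$
For the second term, we used $|\tilde s|=O(1/\tau)$ and Hölder's inequality with arbitrarily high moments of $\iota$.

**Step 4: A better bound for small batches.** Let $\nu<\infty$, and consider the direction $x\to y$. Let $Z$ be the event that $(X,Y)\notin\Omega'$ or that some $(X,Y_j)\notin\Omega$. If $\|\xi(x)\|^2>2R^2/\tau'$, then $(x,y)\notin\Omega$ for every $y$, and likewise for $\zeta$. Hence $\Pr(Z)\le(N+2)Q(\Omega^c)$. The batch loss of $\iota$ is nonnegative, and there are three cases.

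- On $Z$, the batch loss of $s$ is at most $\log(N+1)+2/\tau=O(1/\tau)$.
- Off $Z$, if $(X,Y)\in\Omega$, the batch losses of $s$ and $\iota$ agree.
- Off $Z$, if $(X,Y)\notin\Omega$, then (10) bounds the batch loss of $s$ by $e^{\chi_\tau(X,Y)}r(X,Y)^{-1}\sum_jr(X,Y_j)$.

The third case contributes at most
$$
N\int_{\Omega'}e^{\chi_\tau}\,dQ=Ne^{-R^2/\tau'}\,O(\tau^{-k}),
$$
because $e^{\chi_\tau}$ cancels the Gaussian density. The other direction is identical. Therefore
$$
\mathcal E\le e^{\nu/\tau-(h'/\rho+h'-o(1))/\tau'}. \tag{12}
$$

**Step 5: Conclusion.** Take the better of (11) and (12), using only (11) if $\nu=\infty$. Let $\eta\to0$ and $h'\to h$. The lower limit in (ii) is then at least $\max\{h/\rho,\ h/\rho+h-\nu\}=J_\nu(h)$. ∎

### D.4 Proof of Cor. 4.1

By passing to subsequences, we may assume that $\tau\log N\to\nu\in[0,\infty]$. Put $w=2/(2+\rho)$ and $\lambda=\rho w/4$, so that $w+2\lambda=1$. On $\{\tau\kappa\|\xi\|^2\le w\}$, we have $\tau\|u\|^2\le w$, and $\tau a$ ranges within an interval of length $2\lambda$. The same holds for the other modality. Lem. B.4, with $\epsilon$ arbitrarily small, gives
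$$
\mathcal E^*\le e^{-(w/(2\kappa)-o(1))/\tau},\qquad
\frac w{2\kappa}=J_0\Big(\frac{1-\rho}{2+\rho}\Big)\ge J_\nu\Big(\frac{1-\rho}{2+\rho}\Big).
$$
Thm. 4.2(i) now gives the first claim. If $n\to\infty$, Thm. 4.2(ii) gives $\mathcal E^*\le e^{-(J_\nu(h_0)-o(1))/\tau}$. Applying Thm. 4.2(i) at $h_0$ gives the second claim. ∎

## E Discussion

**Scope.** We treat the expected loss with cosine similarity, unrestricted encoders and a positive density ratio. Deterministic pairings are excluded, which explains why our conclusions differ from the gap-free optimum of Yi et al. (2025). We do not address training dynamics. Nor do our results replace the consistency theorems of Cai et al., which cover more general manifolds and similarities.

**The notion of gap.** Our bounds concern Wasserstein distance, total variation and KL divergence. They do not assert that the centroids differ or that a hyperplane separates the modalities.

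**Energy scales and open questions.** The order-one gap in §4 is selected by exponentially small differences in loss. Thm. 4.2(ii) shows that this scale is inherent for Gaussian data. The exact limiting gap at fixed $\rho$ remains undetermined, as does the trade-off for $h>h_0$.
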